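# Paying for a Hypothesis: The Exact Price of Two-Part Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-part code describes data by first naming a hypothesis and then encoding the data with it. For a $k$-parameter exponential family, such codes are known to come within a constant of the minimax regret. We determine this constant. It depends only on $k$, equals $\frac12\log(\pi e/2)$ for $k=1$ and $\log(2\pi e/\sqrt{27})$ for $k=2$, and grows as $\frac32\log k+O(\log\log k)$. The weights of all asymptotically optimal codes converge to the Jeffreys prior. We also prove the corresponding expansion for strict minimum message length, where the constant is $\frac12\log k+O(1)$. In high dimension, naming a hypothesis therefore costs three times as much in the worst case as on average.

## 1 Introduction

Minimum description length (MDL) and minimum message length (MML) learn by compression. They select the hypothesis that gives the shortest message consisting of the hypothesis followed by the data (Wallace and Boulton, 1968; Rissanen, 1978). Such *two-part codes* return an actual member of the model, and their length controls its risk (Barron and Cover, 1991). They are also wasteful, because the same data can be encoded with many hypotheses.

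*One-part codes*, such as normalized maximum likelihood and Bayes mixtures, avoid this waste by naming no hypothesis. Their performance is known through the constant term. For a regular $k$-parameter family with Fisher information $I$, the minimax regret over a compact parameter set $A$ is

$$\frac k2\log\frac n{2\pi}+\log\int_A\sqrt{\det I(\theta)}\,d\theta+o(1)\tag{1}$$

(Rissanen, 1996; Xie and Barron, 2000). Clarke and Barron (1994) give the analogous formula for the redundancy under a prior. We address the question that these formulas leave open:

> *How much longer is the best two-part code than the best one-part code?*

In the MDL literature, the available answers are upper bounds. Covering the parameter space by small Fisher ellipsoids gives a code within a dimension-dependent constant of (1) (Barron, 1985; Barron and Cover, 1991; Grünwald, 2007, Chapter 10). Miyamoto et al. (2023) extend this construction beyond exponential families. A matching lower bound must handle arbitrary code points with arbitrary, unequal description lengths. To our knowledge, the optimal constant was not known in any dimension, nor was it known to exist.

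In the MML literature, Wallace and Freeman (1987) and Wallace (2005) estimate the average overhead by treating the optimal code locally as a lattice quantizer. This approximation suggests about $\frac12\log k$. Makalic and Schmidt (2026) relate a worst-case version of the MML criterion to normalized maximum likelihood.

We answer the question for exponential families in both settings.

- We introduce a weighted covering number and derive its limiting distribution. The main geometric result is a simplex bound for coverings by balls of arbitrary radii with Gaussian costs (Section 3).
- We show that the minimax regret of two-part codes is (1) plus a universal constant $\gamma_k=\frac32\log k+O(\log\log k)$, with closed forms for $k\le2$. On finite alphabets this holds over all sequences (Section 4).
- We prove the expansion of strict MML without any assumption on the structure of the optimal code (Section 5).

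## 2 Problem Setting and Two-Part Codes

Let $p_\theta(x)=\exp(\theta\cdot T(x)-\psi(\theta))$ be a minimal exponential family on $\mathcal X$ whose natural parameter space $\Theta\subseteq\mathbb R^k$ is open. Then $I=\nabla^2\psi$ is positive definite, and $\mu=\nabla\psi$ is a diffeomorphism from $\Theta$ onto an open convex subset of $\operatorname{conv}T(\mathcal X)$ (Brown, 1986). The Kullback–Leibler divergence is

$$D(\theta\|\eta)=\psi(\eta)-\psi(\theta)-\mu(\theta)\cdot(\eta-\theta).$$

If $\bar T=\frac1n\sum_iT(x_i)$ lies in $\mu(\Theta)$, the maximum likelihood estimate is $\hat\theta=\mu^{-1}(\bar T)$, and

$$\log p_{\hat\theta}(x^n)-\log p_\eta(x^n)=nD(\hat\theta\|\eta).\tag{2}$$

We write $|S|$ for Lebesgue measure and $V(S)=\int_S\sqrt{\det I}$. Logarithms are natural and, as usual, code lengths are real numbers.

**Definition 1 (Two-part code).** A two-part code is a countable family of points $\theta_j\in\Theta$ and weights $q_j>0$ with $\sum_jq_j\le1$. It may depend on $n$. Its length function is

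$$L(x^n)=\inf_j\{-\log q_j-\log p_{\theta_j}(x^n)\}.$$

Call $A\subset\Theta$ *admissible* if it is compact, $|A|>0$ and $|\partial A|=0$. Let $A_n$ be the set of values of $\hat\theta(x^n)$ that lie in $A$. The minimax regret of two-part codes is

$$R_n(A)=\inf_{\text{codes}}\ \sup_{x^n:\,\hat\theta\in A}\{L(x^n)+\log p_{\hat\theta}(x^n)\}.$$

## 3 Weighted Covering Numbers

By (2), each code point serves the estimates in a divergence ball, and a larger weight buys a larger ball.

**Definition 2 (Weighted cover).** For a family $W=(\theta_j,w_j)_j$ with summable positive weights, let

$$\rho_W(\theta)=\min_j\{nD(\theta\|\theta_j)-\log w_j\},\qquad m_W=\Big(\frac{2\pi}n\Big)^{k/2}\sum_jw_j\delta_{\theta_j}.$$

We say that $W$ *covers* $S$ if $\rho_W\le0$ on $S$. The *weighted covering number* $C_n(S)$ is the infimum of the total mass $m_W(\Theta)$ over such covers.

The minimum is attained because the weights are summable. Clearly $C_n$ is monotone and subadditive. A code has regret at most $R$ on $A$ exactly when $(\theta_j,e^Rq_j)_j$ covers $A_n$. Hence

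$$R_n(A)=\frac k2\log\frac n{2\pi}+\log C_n(A_n).\tag{3}$$

### 3.1 The Euclidean Constant

Locally, the divergence is half a squared Euclidean distance. We therefore give a closed ball of radius $r$ the cost $(2\pi)^{k/2}e^{r^2/2}$. Let $g(\ell)$ be the infimum of the total cost of finitely many balls covering $[0,\ell]^k$. Tiling gives $g(\ell)\le\lceil\ell/\ell_0\rceil^kg(\ell_0)$ for all $\ell,\ell_0>0$, so we may define

$$G_k=\inf_{\ell>0}\frac{g(\ell)}{\ell^k}=\lim_{\ell\to\infty}\frac{g(\ell)}{\ell^k},\qquad\gamma_k=\log G_k.\tag{4}$$

Let $\kappa_k$ be the volume of the unit ball. The cost per unit volume of one ball is smallest at radius $\sqrt k$, where it equals

$$b_k=\frac{(2\pi e/k)^{k/2}}{\kappa_k}=\Gamma\Big(\frac k2+1\Big)\Big(\frac{2e}k\Big)^{k/2}.$$

By Stirling's formula, $\sqrt{\pi k}\le b_k\le e^{1/(6k)}\sqrt{\pi k}$. Let $\vartheta_k$ be the density of the thinnest covering of $\mathbb R^k$ by equal balls.

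**Theorem 1 (Simplex bound).** *For every $k\ge1$, we have $S_k\le G_k\le\vartheta_kb_k$, where*

$$S_k=(k+1)!\Big(\frac e{k+1}\Big)^{k/2}\int_{\mathbb R_+^k}\exp\Big(-\frac{\|t\|^2+(\sum_it_i)^2}2\Big)dt\ \ge\ \frac{k+1}{e^{3/2}}\,b_k.$$

*In particular, $G_1=\sqrt{\pi e/2}$ and $G_2=2\pi e/\sqrt{27}$, and for $k\ge3$,*

$$\tfrac32\log k-1\ \le\ \gamma_k\ \le\ \tfrac32\log k+\log\log k+3.$$

**Proof outline.** The proof is in Appendix A. For the lower bound, we triangulate the centers so that the balls at the vertices of each simplex share a point. The cost of a ball is a Gaussian integral, which we divide among the incident simplices. We then average over vertex orderings, as Coxeter, Few and Rogers (1959) did for equal balls. The exponent is linear in the squared edge lengths *and* the squared radii. One application of Jensen's inequality therefore makes the simplex regular and the radii equal.

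### 3.2 The Limiting Distribution

The next result transfers the Euclidean constant to every exponential family. It also shows where a cover must put its mass.

**Theorem 2.** *Let $A$ be admissible. Then $C_n(A_n)$ and $C_n(A)$ both converge to $G_kV(A)$. Moreover, if $W_n$ covers $A_n$ and $\sup_n m_{W_n}(\Theta)<\infty$, then for every open $O\subseteq\Theta$,*

$$\liminf_{n\to\infty}m_{W_n}(O)\ge G_kV(O\cap A).\tag{5}$$

The proof is in Appendix B. It cuts $A$ into pieces of small distortion and uses that the local balls are affine images of one body. Wegel et al. (2026, Theorem 1) use this scheme for asymmetric coverings of Pareto fronts, and Gruber (1993) uses it for Riemannian coverings. Our balls do not have a common radius, so we must also show that large balls cannot serve two pieces at once.

## 4 Two-Part Codes in the Worst Case

We can now state the main result.

**Theorem 3 (Minimax regret).** *For every admissible $A$,*

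$$R_n(A)=\frac k2\log\frac n{2\pi}+\log\int_A\sqrt{\det I(\theta)}\,d\theta+\gamma_k+o(1).$$

*If a sequence of codes has worst-case regret $R_n(A)+o(1)$, then $\sum_jq_j\delta_{\theta_j}$ converges weakly to the Jeffreys prior $V(\cdot\cap A)/V(A)$.*

The proof is in Appendix C.1. Comparing with (1), the price of naming a hypothesis is $\gamma_k$, whatever the family and the set $A$. Numerically, $\gamma_1\approx0.726$ and $\gamma_2\approx1.190$ nats. On a finite alphabet, the restriction to $A$ can be removed.

**Corollary 1 (Finite alphabets).** *For i.i.d. sources on $k+1$ letters, the minimax regret of two-part codes over all sequences is*

$$\frac k2\log\frac n{2\pi}+\log\frac{\pi^{(k+1)/2}}{\Gamma((k+1)/2)}+\gamma_k+o(1).$$

The proof is in Appendix C.2.

**Example 1.** For the Bernoulli model, the value is $\frac12\log n+\log\frac\pi2+\frac12+o(1)$. The model has Fisher length $\pi$. Points spaced $2/\sqrt n$ apart take $\log(\pi\sqrt n/2)$ nats to name, and rounding an interior estimate costs up to another $\frac12+o(1)$. No other choice of points and weights improves on this sum.

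## 5 Two-Part Codes under a Prior

Let $\omega$ be a continuous prior density with compact support in $\Theta$. Strict MML minimizes the expected length of a two-part code. Subtracting a term that does not depend on the code gives

$$B_n(\omega)=\inf_{\text{codes}}\int\omega(\theta)\,\mathbb E_\theta\big[L(X^n)+\log p_\theta(X^n)\big]d\theta.$$

The local problem is now entropy-constrained quantization (Zador, 1982; Gray et al., 2002). Taking the infimum over finite families of points $c_j\in\mathbb R^k$ and weights $w_j>0$, define

$$\lambda(\ell)=\inf\Big\{\log\frac{(2\pi)^{k/2}\sum_jw_j}{\ell^k}+\frac1{\ell^k}\int_{[0,\ell]^k}\min_j\Big(\frac{\|x-c_j\|^2}2-\log w_j\Big)dx\Big\},$$

and let $\lambda_k=\inf_\ell\lambda(\ell)$. Classical quantization bounds, recalled in Appendix C.3, give

$$\lim_{\ell\to\infty}\lambda(\ell)=\lambda_k,\qquad\lambda_1=\tfrac12\log\tfrac{\pi e}6,\qquad\log b_k-1\le\lambda_k\le\log b_k.\tag{6}$$

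**Theorem 4 (Strict MML).** *As $n\to\infty$,*

$$B_n(\omega)=\frac k2\log\frac n{2\pi e}+\int\omega\log\frac{\sqrt{\det I}}\omega+\lambda_k+o(1).$$

The proof is in Appendix C.4. The first two terms are the Clarke–Barron redundancy of the Bayes mixture. The average price of naming a hypothesis is thus $\lambda_k=\frac12\log k+O(1)$. This establishes the form of the Wallace–Freeman approximation, with the entropy-constrained constant in place of the lattice constant.

**Some intuition.** A code point reserves code space for every data set, but is used only for those in its own ball. This wastes a factor of order $b_k\asymp\sqrt k$ under both criteria. An average criterion tolerates rare estimates that fall between the balls. The worst-case criterion does not, and closing the gaps costs a further factor of order at least $k$. Hence $\gamma_k/\lambda_k\to3$.

## 6 Conclusion

We determined the length of optimal two-part codes for exponential families through the constant term, in the worst case and under a prior. For $k\ge3$, the constant $\gamma_k$ is characterized by (4) rather than by a closed form. The $\log\log k$ gap in our estimates is the classical gap between the bounds of Coxeter, Few and Rogers and of Rogers for sphere coverings. It would be interesting to know whether $G_k=\vartheta_kb_k$ for every $k$. Another direction is to treat curved families, where the observed information varies among sequences with the same estimate.

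# Appendix

## A Proof of Theorem 1

We first construct the triangulation and then bound the cost charged to one simplex.

### A.1 Two Geometric Lemmata

**Lemma 1 (Triangulation).** *Let finitely many balls $B(c_j,r_j)$ with distinct centers and radii at most $R$ cover $[0,\ell]^k$, where $\ell>2R+2$. Then $S=[R+1,\ell-R-1]^k$ is covered by $k$-simplices with disjoint interiors whose vertices are centers. For each simplex, the $k+1$ balls at its vertices have a common point.*

*Proof.* Let $P(v)=\min_j\{\|v-c_j\|^2-r_j^2\}$. Then $P\ge-R^2$ everywhere and $P\le0$ on $[0,\ell]^k$. For $y\in S$, consider the concave function

$$h_y(v)=P(v)-\|v-y\|^2=\min_j\{2v\cdot(y-c_j)+\|c_j\|^2-r_j^2\}-\|y\|^2.$$

We have $h_y(y)\ge-R^2$, and $h_y(v)\le-(R+1)^2$ when $\|v-y\|=R+1$. By concavity, $h_y(v)<h_y(y)$ whenever $\|v-y\|\ge R+1$. So $h_y$ is bounded above, and all its maximizers lie in $[0,\ell]^k$. It also follows that $y\in\operatorname{conv}\{c_j\}$, since otherwise $h_y$ would tend to $+\infty$ along a separating direction.

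Take the lower convex envelope of the points $(c_j,\|c_j\|^2-r_j^2)$. Its affine pieces divide $\operatorname{conv}\{c_j\}$ into polytopes whose vertices are centers. Triangulate each polytope without new vertices, and keep the simplices that meet $S$.

Let $\Delta$ be one of them, and let $2v$ be the slope of the envelope on $\Delta$. Every vertex of $\Delta$ then attains the minimum defining $P(v)$. Write some $y\in\Delta\cap S$ as a convex combination $\sum_i\alpha_ic_i$ of these vertices. For every $v'$,

$$h_y(v')\le\sum_i\alpha_i(\|c_i\|^2-r_i^2)-\|y\|^2,$$

with equality at $v'=v$. So $v$ maximizes $h_y$, and hence $P(v)\le0$. Thus $v$ belongs to all $k+1$ balls. ∎

**Lemma 2 (Cost of a simplex).** *Let $\Delta$ be a $k$-simplex with vertices $c_0,\dots,c_k$, and suppose that the balls $B(c_i,r_i)$ have a common point. Let $K_i$ be the cone with apex $c_i$ spanned by $\Delta$. Then*

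$$\sum_{i=0}^k\int_{K_i}e^{(r_i^2-\|x-c_i\|^2)/2}dx\ge S_k|\Delta|.$$

*Proof.* Let $\sigma$ be a uniformly random permutation of $\{0,\dots,k\}$, and put $e_m=c_{\sigma(m)}-c_{\sigma(0)}$. The map $t\mapsto c_{\sigma(0)}+\sum_{m=1}^kt_me_m$ sends $\mathbb R_+^k$ onto $K_{\sigma(0)}$ with Jacobian $k!|\Delta|$. The left-hand side therefore equals

$$(k+1)!\,|\Delta|\int_{\mathbb R_+^k}\mathbb E_\sigma\exp\Big(\frac12r_{\sigma(0)}^2-\frac12\Big\|\sum_mt_me_m\Big\|^2\Big)dt.\tag{7}$$

Let $s^2$ be the mean squared distance of the vertices from their centroid. The centroid minimizes the mean squared distance, so comparison with the common point gives $\mathbb E r_{\sigma(0)}^2\ge s^2$.

Put $a=s^2(k+1)/k$. The mean squared edge length of $\Delta$ is $2a$. Hence $\mathbb E\|e_m\|^2=2a$ and, by polarization, $\mathbb E[e_m\cdot e_{m'}]=a$ for $m\ne m'$. Consequently

$$\mathbb E\Big\|\sum_mt_me_m\Big\|^2=a\Big(\|t\|^2+\Big(\sum_mt_m\Big)^2\Big).$$

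Apply Jensen's inequality in (7) and rescale $t$ by $\sqrt a$. This gives the lower bound

$$(k+1)!\,|\Delta|\,e^{s^2/2}s^{-k}\Big(\frac k{k+1}\Big)^{k/2}\int_{\mathbb R_+^k}e^{-(\|t\|^2+(\sum_mt_m)^2)/2}dt.$$

The claim follows from $e^{s^2/2}s^{-k}\ge(e/k)^{k/2}$. ∎

### A.2 Main Proof

**Lower bound.** Take a finite cover of $[0,\ell]^k$ with cost $\Gamma_0$ and largest radius $R$. Its $N^k$ translates cover $[0,N\ell]^k$. Among concentric balls keep only the largest, and apply Lemma 1.

The cost of $B(c_j,r_j)$ equals $\int_{\mathbb R^k}e^{(r_j^2-\|x-c_j\|^2)/2}dx$. The cones at $c_j$ of different simplices have disjoint interiors, because each cone agrees with its simplex near $c_j$. Summing Lemma 2 over the simplices gives

$$N^k\Gamma_0\ge S_k(N\ell-2R-2)^k.$$

Letting $N\to\infty$ yields $G_k\ge S_k$.

**Upper bound.** The cube $[0,\ell]^k$ can be covered by $(\vartheta_k+o(1))\ell^k/(\kappa_kk^{k/2})$ balls of radius $\sqrt k$. Hence $G_k\le\vartheta_kb_k$.

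**Evaluation.** Denote the integral in $S_k$ by $J_k$. Let $u$ be uniform on the probability simplex in $\mathbb R^k$, so that $\mathbb E\|u\|^2=2/(k+1)$. Integrating along rays and applying Jensen's inequality gives

$$J_k=\frac{2^{k/2}\Gamma(k/2+1)}{k!}\,\mathbb E(1+\|u\|^2)^{-k/2}\ge\frac{2^{k/2}\Gamma(k/2+1)}{k!}\Big(\frac{k+1}{k+3}\Big)^{k/2}.$$

Thus $S_k\ge(k+1)(1+3/k)^{-k/2}b_k\ge(k+1)e^{-3/2}b_k$.

Direct integration gives $J_1=\sqrt\pi/2$ and $J_2=\pi/\sqrt{27}$. So $S_1=b_1=\sqrt{\pi e/2}$, and $S_2=(2\pi/\sqrt{27})b_2$ with $b_2=e$. These match the upper bound, since $\vartheta_1=1$ and the hexagonal covering has density $2\pi/\sqrt{27}$.

For $k\ge3$, Rogers (1957) proved $\vartheta_k\le k\log k+k\log\log k+5k$, which is at most $7k\log k$. The stated bounds on $\gamma_k$ now follow from those on $b_k$. ∎

## B Proof of Theorem 2

### B.1 Local Approximations

We use throughout that $D(\theta\|\eta)=\frac12(\eta-\theta)^\top I(\xi)(\eta-\theta)$ for some $\xi$ on the segment from $\theta$ to $\eta$.

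**Lemma 3 (Coarse bounds).** *For every compact convex $K\subset\Theta$, there are $c,C>0$ such that:*

1. *$D(\theta\|\eta)\ge c\min\{\|\theta-\eta\|^2,\|\theta-\eta\|\}$ for all $\theta\in K$ and $\eta\in\Theta$;*
2. *$\limsup_nC_n(Z)\le C|Z|$ for every compact $Z\subseteq K$.*

*Proof.* Choose $\delta\in(0,1]$ such that the closed $\delta$-neighborhood of $K$ lies in $\Theta$. Then $D(\theta\|\eta)\ge c_0\|\theta-\eta\|^2$ when $\|\theta-\eta\|\le\delta$. Convexity in $\eta$ gives $D(\theta\|\eta)\ge c_0\delta\|\theta-\eta\|$ otherwise.

For the second claim, take a cubic grid of side $n^{-1/2}$. Since $Z$ is compact, it meets $(|Z|+o(1))n^{k/2}$ cubes. Choose a point of $Z$ in each. Within one cube, $nD$ is bounded by a constant depending only on $K$, so constant weights give a cover. ∎

For $\varepsilon\in(0,1/2)$, an *$\varepsilon$-cell* is a set $Q$ together with a positive definite matrix $M=M_Q$ such that:

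- $M^{1/2}Q$ is a closed cube, whose side we denote by $s_Q$;
- $(1-\varepsilon)M\preceq I\preceq(1+\varepsilon)M$ on a convex open neighborhood $U_Q\subset\Theta$ of $Q$.

Write $\|z\|_M^2=z^\top Mz$. For $\theta,\eta\in U_Q$, we then have

$$\frac{1-\varepsilon}2\|\theta-\eta\|_M^2\le D(\theta\|\eta)\le\frac{1+\varepsilon}2\|\theta-\eta\|_M^2.\tag{8}$$

Also $s_Q^k=\sqrt{\det M}\,|Q|=(1+O(\varepsilon))V(Q)$, with a constant depending only on $k$.

**Lemma 4 (Cells).** *Every open set $O$ with compact closure in $\Theta$ contains finitely many $\varepsilon$-cells of diameter at most $\varepsilon$ that cover all but $\varepsilon$ of its volume. Their neighborhoods can be chosen disjoint and contained in $O$.*

*Proof.* Cover all but $\varepsilon/2$ of $O$ by finitely many disjoint open cubes inside $O$. Make them small enough that the matrix inequality holds on each, with $M$ the value of $I$ at its center. In each cube, take the cells of a fine cubic grid in the coordinates $M^{1/2}\theta$ that lie inside it, and shrink them slightly. This loses at most another $\varepsilon/2$. The resulting cells are disjoint, compact and convex, so sufficiently small neighborhoods have the required properties. ∎

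### B.2 Main Proof

**Upper bound.** Apply Lemma 4 to the interior of $A$. The map $\theta\mapsto\sqrt{(1+\varepsilon)n}\,M^{1/2}\theta$ sends a cell $Q$ to a cube of side $\sqrt{(1+\varepsilon)n}\,s_Q$. Take a nearly optimal Euclidean cover of this cube. Projecting its centers onto the cube preserves the cover.

Pull the centers back to $Q$ and give them weights $e^{r_j^2/2}$. By (8), this family covers $Q$, so (4) gives

$$\limsup_nC_n(Q)\le G_k(1+\varepsilon)^{k/2}s_Q^k.$$

Removing the interiors of the cells from $A$ leaves a compact set of volume at most $\varepsilon$. By Lemma 3 with $K=\operatorname{conv}A$, this set contributes at most $C\varepsilon$. Summing and letting $\varepsilon\to0$ gives $\limsup_nC_n(A)\le G_kV(A)$.

**Lower bound.** Apply Lemma 4 to $O\cap\operatorname{int}A$, and fix a cell $Q$. All estimates below are uniform in $\theta\in Q$.

The compact set $\mu(A)$ lies in the interior of $\operatorname{conv}T(\mathcal X)$, and hence in the convex hull of finitely many points of $T(\mathcal X)$. Rounding convex weights to multiples of $1/n$ produces a sequence with $\|\bar T-\mu(\theta)\|=O(1/n)$. So for large $n$, there is $\theta'\in A_n$ with $\|\theta-\theta'\|=O(1/n)$.

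Some member $(\theta_j,w_j)$ of $W_n$ covers $\theta'$. Since the total mass is bounded,

$$0\le nD(\theta'\|\theta_j)\le\log w_j=O(\log n).$$

Lemma 3 gives $\|\theta'-\theta_j\|\to0$, so both points lie in $U_Q$ for large $n$. Put $r_j=\sqrt{2\log w_j}$. By (8),

$$\sqrt{(1-\varepsilon)n}\,\|\theta-\theta_j\|_M\le r_j+O(n^{-1/2}).$$

Because $r_j=O(\sqrt{\log n})$, this enlargement of the radius changes $e^{r_j^2/2}$ by a factor $1+o(1)$. The finitely many members of $W_n$ in $U_Q$ with $w_j\ge1$ thus yield a Euclidean cover of a cube of side $\sqrt{(1-\varepsilon)n}\,s_Q$. Its cost is at most $(1+o(1))n^{k/2}m_{W_n}(U_Q)$. By (4),

$$\liminf_nm_{W_n}(U_Q)\ge G_k(1-\varepsilon)^{k/2}s_Q^k.$$

Summing over the disjoint neighborhoods and letting $\varepsilon\to0$ proves (5).

Nearly optimal covers of $A_n$ have bounded mass by the upper bound. Taking $O=\Theta$ therefore gives $\liminf_nC_n(A_n)\ge G_kV(A)$. Since $C_n(A_n)\le C_n(A)$, both limits follow. ∎

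## C Deferred Proofs

### C.1 Proof of Theorem 3

The expansion follows from (3) and Theorem 2. Now take codes with worst-case regret $R_n'=R_n(A)+o(1)$, and write $\nu_n=\sum_jq_j\delta_{\theta_j}$. The weights $e^{R_n'}q_j$ cover $A_n$, and their measure is $(G_kV(A)+o(1))\nu_n$. By (5),

$$\liminf_n\nu_n(O)\ge V(O\cap A)/V(A)$$

for every open $O$. Since $\nu_n(\Theta)\le1$, the portmanteau theorem gives weak convergence. ∎

### C.2 Proof of Corollary 1

For $0<\delta<1/(k+1)$, the set $A^\delta=\{p:\min_ip_i\ge\delta\}$ is admissible in natural parameters. As $\delta\to0$, $V(A^\delta)$ increases to the Dirichlet integral $\pi^{(k+1)/2}/\Gamma((k+1)/2)$. Theorem 3 therefore gives the lower bound. Code points on the boundary of the simplex would not help, since they give probability zero to sequences that contain every letter.

Identity (2) holds for every empirical distribution. For the upper bound, it thus suffices to cover the rest of the closed simplex with mass $O(\sqrt\delta)+o(1)$.

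Given $p$, let $i_0$ index a largest coordinate. For $i\ne i_0$, set $a_i=\lfloor\sqrt{np_i}\rfloor+1$ and $p_i'=a_i^2/n$. Let $p_{i_0}'$ make the sum equal to one. Then $0<p_i'-p_i\le2a_i/n$, and so

$$\frac{(p_i-p_i')^2}{p_i'}\le\frac4n\quad(i\ne i_0),\qquad|p_{i_0}-p_{i_0}'|\le\frac{4k}{\sqrt n}.$$

For large $n$, we have $p_{i_0}'\ge1/(2k+2)$. Bounding $D$ by the $\chi^2$-divergence gives $nD(p\|p')\le4k+32k^2(k+1)$. Constant weights on the points $p'$ therefore give a cover. As $p$ ranges outside $A^\delta$, there are at most

$$k(k+1)(\sqrt{n\delta}+1)(\sqrt n+1)^{k-1}$$

such points, which gives the required mass. Let $n\to\infty$ and then $\delta\to0$. ∎

### C.3 Proof of (6)

Tile a cube of side $\ell'=\lceil\ell/\ell_0\rceil\ell_0$ by copies of a configuration for side $\ell_0$, and shrink it to side $\ell$. This shows $\lambda(\ell)\le\lambda(\ell_0)+k\log(\ell'/\ell)$, which proves the limit.

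For the lower bound, assign each point of the cube to a minimizing index $j$. Write the volume assigned to $j$ as $\kappa_kr_j^k$. The mean squared distance from $c_j$ on this region is at least that on a ball of the same volume, namely $kr_j^2/(k+2)$. By Gibbs' inequality, the objective is at least a volume-weighted average of

$$\frac k2\log2\pi-\log(\kappa_kr_j^k)+\frac{kr_j^2}{2(k+2)}.$$

The minimum is at $r_j^2=k+2$ and equals $\log b_k-\frac k2\log(1+2/k)\ge\log b_k-1$. For $k=1$ it equals $\frac12\log(\pi e/6)$, and the midpoint of an interval of length $\sqrt{12}$ attains it.

For $k\ge2$, we use the bound of Zador (1982): suitable $N$ points quantize the uniform distribution on the unit cube with mean squared error at most $(\Gamma(1+2/k)+o(1))(N\kappa_k)^{-2/k}$. Rescale to $\ell^k=N\kappa_kk^{k/2}$ and use unit weights. Since $\Gamma(1+2/k)\le1$, this gives $\lambda_k\le\log b_k$. ∎

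### C.4 Proof of Theorem 4

Fix a compact convex $K\subset\Theta$ whose interior contains the support of $\omega$. Normalizing the weights only shortens a code, so assume $\sum_jq_j=1$. Put $w_j=(n/2\pi)^{k/2}q_j$, and write $\rho=\rho_W$ and $m=m_W$. Then $m$ is a probability measure. By Lemma 3, the negative part $\rho_-$ satisfies

$$\int_K\rho_-^2\le\int_Ke^{-\rho}\le\sum_jw_j\int_Ke^{-nD(\theta\|\theta_j)}d\theta\le C_0,\tag{9}$$

where $C_0$ does not depend on $n$ or on the code.

Call a sequence of codes *tame* if $\rho\le\beta$ on $K$ for a constant $\beta$. In a tame code, an index $j$ that attains the minimum at $\theta\in K$ has $w_j\ge e^{-\beta}$ and $nD(\theta\|\theta_j)=O(\log n)$. So there are finitely many such indices, and Lemma 3 gives

$$\|\theta-\theta_j\|=O\big(\sqrt{\log(n)/n}\big).\tag{10}$$

We first reduce the redundancy of tame codes to an integral, and then optimize that integral.

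**Lemma 5.** *The expected redundancy of a tame sequence of codes is $\frac k2\log\frac n{2\pi e}+\int\omega\rho+o(1)$.*

*Proof.* All estimates are uniform over $\theta$ in the support of $\omega$. By Chernoff's bound, the event $E=\{\bar T\in\mu(K)\}$ fails with exponentially small probability.

Let $Y=L(X^n)+\log p_\theta(X^n)$. Since $\mathbb E_\theta e^{-Y}\le1$, we have $\mathbb E_\theta Y_-^2\le1$. Encoding with the index from (10) shows $\mathbb E_\theta Y_+^2=O(n^2)$. By Cauchy–Schwarz, $E^c$ contributes $o(1)$ to $\mathbb E_\theta Y$. On $E$, identity (2) gives

$$Y=\frac k2\log\frac n{2\pi}+\rho(\hat\theta)-nD(\hat\theta\|\theta).$$

Put $Z_n=\sqrt n\,I(\theta)^{-1}(\bar T-\mu(\theta))$, which has covariance $I(\theta)^{-1}$ and bounded third moment. On $E$, Taylor expansion gives

$$\hat\theta=\theta+\frac{Z_n}{\sqrt n}+O\Big(\frac{\|Z_n\|^2}n\Big),\qquad nD(\hat\theta\|\theta)=\frac12\|Z_n\|_{I(\theta)}^2+O\Big(\frac{\|Z_n\|^3}{\sqrt n}\Big).$$

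Hence $\mathbb E_\theta[nD(\hat\theta\|\theta);E]\to k/2$.

It remains to treat $\rho(\hat\theta)$. The gradient of $nD(\cdot\|\theta_j)$ at $\eta$ is $nI(\eta)(\eta-\theta_j)$. By (10), $\rho$ is therefore $O(\sqrt{n\log n})$-Lipschitz on $K$. Also $|\rho|=O(\log n)$ there. Extend $\rho$ from $K$ to $\mathbb R^k$ by projecting onto $K$, which preserves both bounds.

Let $Z\sim\mathcal N(0,I(\theta)^{-1})$. Every 1-Lipschitz $f$ satisfies $|\mathbb Ef(Z_n)-\mathbb Ef(Z)|=O(n^{-1/6})$. Indeed, smoothing $f$ at scale $\tau$ and applying Lindeberg's replacement argument gives an error $O(\tau+\tau^{-2}n^{-1/2})$. Therefore

$$\mathbb E_\theta[\rho(\hat\theta);E]=\mathbb E\rho(\theta+Z/\sqrt n)+o(1).$$

For $\theta\sim\omega$, the variable $\theta+Z/\sqrt n$ has density

$$\omega_n(\eta)=\int\omega(\eta-z/\sqrt n)\,\varphi\big(z;I(\eta-z/\sqrt n)^{-1}\big)\,dz,$$

where $\varphi(\cdot;\Sigma)$ is the centered Gaussian density. By uniform continuity and dominated convergence, $\omega_n\to\omega$ uniformly on $K$. Its mass outside $K$ is exponentially small. Finally, $\int_K|\rho|$ is bounded by tameness and (9). Hence $\int\omega_n\rho-\int\omega\rho\to0$. ∎

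Now fix $\varepsilon$. Apply Lemma 4 to $\{\omega>0\}$ with a sufficiently small parameter. With $\omega_Q=\min_Q\omega$ and $\underline\omega=\sum_Q\omega_Q\mathbf 1_Q$, we obtain $\varepsilon$-cells satisfying $\int(\omega-\underline\omega)\le\varepsilon$. Put $a_Q=\omega_Q|Q|$ and $a=\sum_Qa_Q\in[1-\varepsilon,1]$. By bounded convergence, as $\varepsilon\to0$,

$$F_\varepsilon:=\sum_Qa_Q\Big(\lambda_k+\log\frac{s_Q^k}{a_Q}\Big)\longrightarrow\lambda_k+\int\omega\log\frac{\sqrt{\det I}}\omega.\tag{11}$$

By Lemma 3, $K$ has covers of mass at most some constant $C_1$. Rescaling their weights gives a *reserve* family of mass $\varepsilon$ with $\rho\le\log(C_1/\varepsilon)$ on $K$.

**Lower bound.** Add the reserve family to any code and renormalize. This makes the code tame and lengthens messages by at most $\varepsilon$. For large $n$, (10) shows that every index attaining the minimum on $Q$ has $\theta_j\in U_Q$. By (8) and the definition of $\lambda_k$,

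$$\frac1{|Q|}\int_Q\rho\ge\lambda_k+\log\frac{(1-\varepsilon)^{k/2}s_Q^k}{m(U_Q)}.$$

Multiply by $a_Q$ and sum. Since $\sum_Qm(U_Q)\le1$, the log-sum inequality gives $\sum_Qa_Q\log(a_Q/m(U_Q))\ge a\log a$. Thus $\int\underline\omega\rho\ge F_\varepsilon-O(\varepsilon)$. By (9) and Cauchy–Schwarz, $\int(\omega-\underline\omega)\rho\ge-O(\sqrt\varepsilon)$. Altogether, $\int\omega\rho\ge F_\varepsilon-O(\sqrt\varepsilon)$.

**Upper bound.** For each $Q$, take a nearly optimal configuration for $\lambda(\sqrt{(1+\varepsilon)n}\,s_Q)$. Project its points onto the cube, pull them back to $Q$, and scale the weights to mass $a_Q$. By (6) and (8),

$$\frac1{|Q|}\int_Q\rho\le\lambda_k+\log\frac{(1+\varepsilon)^{k/2}s_Q^k}{a_Q}+o(1).$$

Combine these families with the reserve family. The total mass is at most $1+\varepsilon$, so normalizing raises $\rho$ by at most $\varepsilon$. The resulting codes are tame and satisfy

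$$\int\omega\rho\le F_\varepsilon+O(\varepsilon\log(1/\varepsilon))+o(1).$$

Apply Lemma 5 to both bounds, let $n\to\infty$, and then let $\varepsilon\to0$ using (11). ∎
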